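\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\mass}[1]{\langle #1\rangle}

\title{Limits of Simplification in Risk Averse POMDPs:\\
Decisions Are Expensive, Time Steps Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplification aims to bound the value of a partially observable Markov decision process (POMDP) at a fraction of the cost of solving it. We ask how much of the dependence on the horizon $T$ any such method can remove. We consider finite POMDPs with costs in $[0,1]$, where the objective is the conditional value at risk (CVaR) at level $\alpha$ of the time-averaged belief cost. For one fixed set of states, actions and observations, any fixed rational $\alpha\in(0,1)$, and $T$ given in binary, we prove that it is EXP-complete to tell an optimal value near $\alpha$ from one near $1$. On these instances, $\alpha$ and $1$ are the bounds that the risk neutral value already provides. It follows, with no complexity assumption, that a deterministic method which improves those bounds by a constant needs time $T^{\Omega(1)}$ in the worst case. Under the exponential time hypothesis, the exponent grows linearly with the number of states $S$. We then trace this cost to the number of decisions. If the agent follows a given finite-state controller and makes at most $N$ free decisions, a simplified belief-MDP gives the best CVaR available with that controller, to within $\epsilon$. It is built and solved in time $(SN\ln(3T/\alpha)/\epsilon)^{O(S)}$ times a polynomial in the input size, with no mixing or observability assumption.
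\end{abstract}

\section{Introduction}
An autonomous agent may act for a very large number of steps without ever seeing its true state. When rare bad outcomes matter, its task is naturally modeled as a POMDP with a risk averse objective. Such an agent needs bounds on its risk that are both valid and fast to compute.

CVaR \citep{ru} is the mean of the worst $\alpha$ fraction of outcomes, and it has entered POMDP planning in several forms. One can nest it in the Bellman recursion \citep{ahmadi,pi26b}, apply it to each immediate cost \citep{pi26c}, or apply it once to the sum of the belief costs. We study the last form, which is the objective of \citet{pi24}.

Simplification replaces part of a POMDP by something cheaper and bounds the resulting error. It has been applied to observation models \citep{lev} and to the frequency of replanning \citep{kong}. \citet{pi24,pi26a} bound the CVaR value through a simplified belief transition model. Their bounds depend on a total variation discrepancy summed over the horizon, and the upper bound becomes trivial once this sum reaches $\alpha$. Their estimator simulates every time step, on a number of trajectories that grows at least as $1/\alpha$. This leaves open how much speedup with guarantees is possible at all, by any choice of simplified model.

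Known hardness results do not settle the role of the horizon. Finite horizon planning is PSPACE-hard \citep{pt,mundhenk}, also for many risk objectives \citep{latha}, but these reductions let the number of states grow. Finding an optimal action in an MDP with a binary horizon is EXP-complete \citep{balaji}, with a growing number of states and exact optimality. Undecidability with a fixed number of states \citep{bc} concerns unbounded horizons. On the algorithmic side, belief grids \citep{lovejoy} round the belief at every step, so their worst-case guarantees need a number of grid points polynomial in $T$.

The contributions of this paper are as follows. All of them concern finite POMDPs, with error measured per time step.
\begin{itemize}
\item \textbf{An unconditional limit on simplification} (Theorem~\ref{thm:exp}). With a fixed number of states, actions and observations, it is EXP-complete to improve by a constant on the CVaR bounds implied by the risk neutral value. No deterministic algorithm does so in time $T^\gamma$ times a polynomial in the model size, for an absolute $\gamma>0$.
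\item \textbf{The order of the exponent} (Theorems~\ref{thm:eth} and~\ref{thm:main}). With $S$ states, and constant accuracy and risk level, the time needed for planning scales as $T^{\Theta(S)}$. The lower bound assumes the exponential time hypothesis (ETH).
\item \textbf{An exponential speedup when decisions are few} (Theorem~\ref{thm:main}). For fixed $S$, planning with a given finite-state controller and at most $N$ free decisions takes time polynomial in the input size, $N$, $1/\epsilon$, $\ln T$ and $\ln(1/\alpha)$. Evaluation of a finite-state controller is the case $N=1$.
\end{itemize}

The lower bounds rest on the fact that this objective can reward ignorance, an instance of the aversion to information described by \citet{wakker}. We build a POMDP in which the agent can avoid learning a hidden bit only by carrying out a long computation without error. The construction borrows the encoding of words as probabilities from \citet{rabin}, the repeated checking of a computation by a finite-state verifier from \citet{cl}, and an interactive proof from \citet{gkr}.

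The algorithm uses the threshold formulation of CVaR control \citep{bo}, a randomized horizon \citep{carr}, and a linear program over polynomials \citep{ss}. Complex extensions of positive matrix products appear in \citet{hm}, \citet{rugh} and \citet{pollicott}, under positivity or contraction assumptions. Our argument needs only the invariance of a complex sector.

\section{Preliminaries}
\subsection{Partially Observable Markov Decision Process}
A finite POMDP is a tuple $M=(X,A,Z,P,O,c,b_0)$ with rational data of bit length $|M|$. It has $S=|X|\ge2$ states, transition probabilities $P(x'|x,a)$, observation probabilities $O(z|x')$ and costs $c(x,a)\in[0,1]$. Beliefs are row vectors in the simplex $\Delta$. Write
\[
\mass{u}\triangleq\sum_x u_x,\qquad M_{a,z}(x,x')\triangleq P(x'|x,a)O(z|x').
\]
After action $a$ at belief $b$, the agent sees $z$ with probability $\mass{bM_{a,z}}$ and moves to the belief $bM_{a,z}/\mass{bM_{a,z}}$. For a function $f$ on $\Delta$, its homogeneous extension is $\tilde f(u)\triangleq\mass{u}f(u/\mass{u})$, with $\tilde f(0)=0$.

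The belief cost is $c(b,a)\triangleq\sum_x b_xc(x,a)$, and the return is
\[
R\triangleq\frac1T\sum_{t=0}^{T-1}c(b_t,a_t).
\]
Up to an affine rescaling, this is the return of \citet{pi24}. Policies may be randomized and may depend on the whole history. We count the agent's random numbers as part of its history.

\subsection{Conditional Value-at-Risk}
For a bounded random variable $Y$ and $\alpha\in(0,1]$,
\begin{equation}\label{eq:cvar}
\CVaR_\alpha(Y)\triangleq\min_{w\in\mathbb R}\Bigl\{w+\frac1\alpha\E(Y-w)^+\Bigr\}.
\end{equation}
This functional is monotone, subadditive and translation equivariant, and for a finitely supported $Y$ the minimum is attained in the support \citep{ru}. Two direct consequences of \eqref{eq:cvar} are
\begin{equation}\label{eq:facts}
\E Y\le\CVaR_\alpha(Y)\le\frac{\E Y}{\alpha}\quad\text{if }Y\ge0,\qquad
\CVaR_\alpha(Y)\ge\E[Y|\mathcal E]\quad\text{if }\Pr(\mathcal E)=\alpha.
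\end{equation}

\section{Problem Formulation}
Let $V^\pi(\alpha)\triangleq\CVaR_\alpha(R)$ under the policy $\pi$, and let $V^*(\alpha)\triangleq\inf_\pi V^\pi(\alpha)$. A simplification method returns numbers $L_s\le V^*(\alpha)\le U_s$. We place no restriction on how it finds them, and we count all of its running time, offline and online.

By \eqref{eq:facts}, the risk neutral value $V^*(1)$ already gives the bounds
\begin{equation}\label{eq:trivial}
V^*(1)\le V^*(\alpha)\le\min\{1,V^*(1)/\alpha\}.
\end{equation}
The following problem asks for a constant improvement on them. Fix rationals $\alpha\in(0,1)$ and $0<\delta<(1-\alpha)/2$.

\medskip\noindent
$\Gap(\alpha,\delta)$. The input is $M$ and a horizon $T$ in binary. It is promised that $\alpha\le V^*(1)\le\alpha+\delta$, and that either $V^*(\alpha)\le\alpha+\delta$ or $V^*(\alpha)\ge1-\delta$. Decide which of the two holds.

\medskip\noindent
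Here the interval \eqref{eq:trivial} has width at most $1-\alpha$. Any method that guarantees $U_s-L_s<1-\alpha-2\delta$ solves the problem.

To separate decisions from time steps, we use a \emph{controller} $\mathcal C$ with a finite node set $Q=Q_o\cup Q_d$. At an \emph{ordinary} node $q\in Q_o$, the agent executes a prescribed action $a_q$, observes $z$, and moves to $q'$ with a rational probability $\sigma(q'|q,z)$. At a \emph{decision} node $q\in Q_d$, no time passes, and the agent uses its whole history to choose a node from a nonempty menu $J_q\subseteq Q_o$. The start node $q_0$ is a decision node, and every node is reachable from it. The controller has \emph{at most $N$ decisions} if no path in its graph makes more than $N$ visits to decision nodes. Let $V^{\mathcal C}(\alpha)$ be the infimum of $V^\pi(\alpha)$ over the policies that follow $\mathcal C$.

With $N=1$ and a menu of size one, $V^{\mathcal C}$ is the value of a finite-state controller. Larger $N$ describes planning over temporally extended actions, similar to options \citep{sps}. Unrestricted planning is the case $N=T$: take $T$ layers, each with one decision node and one ordinary node per action, and let the last ordinary nodes loop on themselves.

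\section{Lower bounds for planning}\label{sec:lower}
Section~\ref{sec:avoid} shows how the objective penalizes information. Section~\ref{sec:fixed} uses this to force a computation, and Section~\ref{sec:eth} treats the dependence on $S$.

\subsection{Avoiding information}\label{sec:avoid}
A \emph{test POMDP} has the following form. Its state contains a hidden bit $\theta$ that never changes, with $\Pr(\theta=1)=\alpha$. Time is divided into \emph{rounds} and \emph{rests}, starting with a round, and the agent observes which of them it is in. A round either succeeds or lasts forever. A successful round is followed by a rest. After each of its steps the rest ends with probability $1/D$, independently of everything else, and a new round begins. The cost is $\theta$ during rests and $1$ at all other times.

For $i\in\{0,1\}$, fix a version $\mu_t^i$ of the law of $z_{t+1}$ given the history, the action $a_t$ and $\theta=i$. Call step $t$ a \emph{$g$-leak} if $\frac12\|\mu_t^0-\mu_t^1\|_1\ge g$.

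\begin{lemma}\label{lem:avoid}
Let $\tau\ge1$ be an integer and $g\in(0,1]$. Consider a test POMDP with
\[
\kappa=\lceil 8/(\alpha\delta)\rceil,\qquad D=\kappa\tau,\qquad T=\kappa^3\tau\lceil g^{-2}\rceil .
\]
\begin{enumerate}
\item If some policy makes every round succeed within $\tau$ steps, then $\alpha\le V^*(1)\le\alpha+\delta$. If this policy also has $\mu^0_t=\mu^1_t$ at every step, then $V^*(\alpha)\le\alpha+\delta$.
\item Suppose that under every policy, given any history at the start of a round, the probability that the round succeeds without a $g$-leak is at most $1/2$. Then $V^*(\alpha)\ge1-\delta$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:avoid} contains the proof. An agent that stays ignorant pays $\alpha$ per step of rest. An agent that learns $\theta$ pays $1$ per step on an event of probability $\alpha$. Both have the same expected cost, but their CVaR values lie at opposite ends of \eqref{eq:trivial}.

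\subsection{A fixed number of states}\label{sec:fixed}
\begin{theorem}\label{thm:exp}
There are finite sets $X,A,Z$, an observation model $O$, a cost $c$ and a constant $\gamma>0$ such that the following holds for all rationals $\alpha\in(0,1)$ and $0<\delta<(1-\alpha)/2$. On POMDPs with these $X,A,Z,O,c$,
\begin{enumerate}
\item $\Gap(\alpha,\delta)$ is EXP-complete;
\item no deterministic Turing machine solves $\Gap(\alpha,\delta)$ in time $T^{\gamma}|M|^{O(1)}$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:exp} contains the proof. In each round the agent types the successive configurations of a machine. A fixed POMDP cannot store a configuration, but it can store one random bit whose bias encodes it. It keeps one such bit for the configuration that was due and one for the configuration that was typed, and $\theta$ selects which bit is shown. Correct typing therefore reveals nothing, while the first error in a round is a leak. In this way a constant number of states checks a memory of order $\ln T$ symbols exactly.

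\subsection{Dependence on the number of states}\label{sec:eth}
ETH is the assumption that, for some $s>0$, 3-SAT on $n$ variables has no deterministic $O(2^{sn})$ time algorithm.

\begin{theorem}\label{thm:eth}
Assume ETH. There is $\gamma'>0$ such that, for every fixed $S\ge20$ and all $\alpha,\delta$ as above, no deterministic algorithm solves $\Gap(\alpha,\delta)$ on POMDPs with $S$ states in time $O((|M|+T)^{\gamma'S})$.
\end{theorem}
Appendix~\ref{app:eth} contains the proof. In this theorem the number of actions may grow with the input.

\section{A simplified belief-MDP for few decisions}\label{sec:upper}
We now fix a controller with at most $N$ decisions and an accuracy $\epsilon\in(0,1)$. We first replace the return by an estimate that reads the belief at few times. We then compute the law of the belief from one such time to the next, without simulating the steps in between.

\subsection{Return estimator}\label{sec:estimator}
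Set
\[
\zeta=\epsilon/20,\qquad n=\bigl\lceil4\zeta^{-2}\ln(6/(\alpha\zeta))\bigr\rceil,\qquad m=\min\{n,T\},\qquad p=m/T,
\]
and let the process continue past time $T$. At each step, once $a_t$ is determined, the agent declares a \emph{checkpoint} with probability $p$, independently of the past. At a checkpoint it draws $n$ independent Bernoulli variables with mean $c(b_t,a_t)$, which we call \emph{readings}. Let $Y$ be the average of the $mn$ readings at the first $m$ checkpoints. Checkpoints and readings use only the agent's own random numbers. They do not change its beliefs, and a policy that looks at them is an ordinary randomized policy.

\begin{lemma}\label{lem:sample}
Under every policy, $|\CVaR_\alpha(Y)-\CVaR_\alpha(R)|\le4\zeta$.
\end{lemma}
Appendix~\ref{app:sample} contains the proof.

A \emph{run} from a belief $b$ and an ordinary node $q$ starts by executing $a_q$, and ends at the next decision node or checkpoint. Let $P_{\rm run}(\cdot|b,q)$ be the law of its final belief and node $(b',q')$. At most $H\triangleq m+N$ runs occur before $Y$ is determined.

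Fix a threshold $w\in\mathcal W\triangleq\{0,\frac1{mn},\dots,1\}$. Let $j$ count the past checkpoints, and let $k\le jn$ be the sum of their readings. Denote by $G$ the least attainable $\E(Y-w)^+$ at the start of a run, and by $F$ the same quantity at the end of a run. Then $G_{q,m,k}=(\frac{k}{mn}-w)^+$, and for $j<m$,
\begin{equation}\label{eq:dp}
\begin{aligned}
G_{q,j,k}(b)&=\E_{(b',q')\sim P_{\rm run}(\cdot|b,q)}\,F_{q',j,k}(b'),&&q\in Q_o,\\
F_{q,j,k}(b)&=\E_{i\sim{\rm Bin}(n,\,c(b,a_q))}\,G_{q,j+1,k+i}(b),&&q\in Q_o,\\
F_{q,j,k}(b)&=\min_{q'\in J_q}\bigl\{pF_{q',j,k}(b)+(1-p)G_{q',j,k}(b)\bigr\},&&q\in Q_d.
\end{aligned}
\end{equation}
Exchanging the minimum in \eqref{eq:cvar} with the infimum over the policies that follow $\mathcal C$ gives
\begin{equation}\label{eq:vy}
V_Y\triangleq\inf_\pi\CVaR_\alpha(Y)=\min_{w\in\mathcal W}\{w+F_{q_0,0,0}(b_0)/\alpha\}.
\end{equation}

\subsection{Simplified transition model}\label{sec:transition}
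For an integer $\ell\ge10S$, define the logarithmic coordinates and their approximate inverse by
\[
y_\ell(b)\triangleq\bigl(\ln(b_x+e^{-\ell})\bigr)_{x\in X}\in[-\ell,\ell]^S,\qquad
\beta(y)\triangleq e^y/\mass{e^y},
\]
where $e^y$ is taken coordinatewise. Let $\mathcal P_\ell$ be the space of real polynomials in $y_\ell(b)/\ell$ of degree at most $\ell^3$ in each variable. An element $g$ is given by its monomial coefficients, and $\|g\|$ is the sum of their absolute values. Let $I$ be the bit length of the input $(M,\mathcal C,T,\alpha,\epsilon)$.

\begin{theorem}\label{thm:run}
Let $L\ge\max\{1,\ln(1/p)\}$ be an integer. For each $q\in Q$, let $g_q\in\mathcal P_\ell$ satisfy $\|g_q\|\le e^L$ and have rational coefficients of $(L\ell)^{O(1)}$ bits. In deterministic time $I^{O(1)}(L\ell)^{O(S)}$ one can compute $\hat f_q\in\mathcal P_r$, with $r=12(L+S\ell^3)$, such that
\[
\bigl|\hat f_q(b)-\E_{(b',q')\sim P_{\rm run}(\cdot|b,q)}\,g_{q'}(b')\bigr|\le e^{-L}\qquad\text{for all }b\in\Delta,\ q\in Q_o.
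\]
\end{theorem}
Appendix~\ref{app:run} contains the proof. The point is that this expectation is holomorphic on a strip in logarithmic coordinates, and the strip does not shrink as the run gets longer.

The functions in \eqref{eq:dp} are not smooth, because of the minima. We therefore round the belief at random at the end of each run, with probabilities that belong to $\mathcal P_\ell$. For $i\in\{0,\dots,\ell^3\}^S$, let
\[
y^i_x\triangleq\ell\Bigl(\frac{2i_x}{\ell^3}-1\Bigr),\qquad
\phi_i(b)\triangleq\prod_{x}\binom{\ell^3}{i_x}s_x^{i_x}(1-s_x)^{\ell^3-i_x},\qquad
s_x\triangleq\frac{1+y_\ell(b)_x/\ell}{2}.
\]
The $\phi_i$ are nonnegative, sum to one, and satisfy $\|\phi_i\|\le2^{S\ell^3}$. We use the parameters
\begin{equation}\label{eq:param}
\Gamma=2mn+1,\qquad \eta=\frac{\zeta}{H^2},\qquad h=\frac{\eta}{12\Gamma},\qquad
\ell=10S+\Bigl\lceil\frac2{h^2}\ln\frac{8S\Gamma}{\alpha\eta}\Bigr\rceil .
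\end{equation}
Let $b^i$ be a rational belief whose coordinates are within a factor $e^{h}$ of those of $\beta(y^i)$. The \emph{simplified transition model} is any probability kernel $P_s$ with
\begin{equation}\label{eq:ps}
\sum_{i,\bar q}\Bigl|P_s(b^i,\bar q\,|\,b,q)-\E_{(b',q')\sim P_{\rm run}(\cdot|b,q)}\bigl[\phi_i(b')1_{q'=\bar q}\bigr]\Bigr|\le\frac{\alpha\eta}{4}
\qquad\text{for all }b,q.
\end{equation}
Theorem~\ref{thm:run} computes such a kernel. The number of beliefs $b^i$ has a bound that does not depend on $T$.

\subsection{Performance guarantees}\label{sec:guarantees}
Define $\hat F$, $\hat G$ and $\hat V$ by \eqref{eq:dp} and \eqref{eq:vy}, with $P_s$ in place of $P_{\rm run}$. The policy $\hat\pi$ fixes a threshold that attains $\hat V$ and keeps track of $j$ and $k$. At each decision node it chooses a minimizer of the simplified recursion at its current belief.

\begin{theorem}\label{thm:main}
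For every finite POMDP, every controller $\mathcal C$ with at most $N$ decisions, every horizon $T$, and all rationals $\alpha\in(0,1]$ and $\epsilon\in(0,1)$,
\[
\hat V-\epsilon\le V^{\mathcal C}(\alpha)\le\hat V+\epsilon,\qquad V^{\hat\pi}(\alpha)\le V^{\mathcal C}(\alpha)+\epsilon .
\]
The number $\hat V$ is computed deterministically in time
\[
I^{O(1)}\Bigl(\frac{SN\ln(3T/\alpha)}{\epsilon}\Bigr)^{O(S)},
\]
where the constants are absolute. The same bound holds for each decision of $\hat\pi$, with the current belief counted as part of the input.
\end{theorem}
Appendix~\ref{app:main} contains the proof. For $N=T$ and fixed $S,\alpha,\epsilon$, the time is $|M|^{O(1)}T^{O(S)}$. By Theorem~\ref{thm:exp}, the polynomial dependence on $T$ cannot be removed in that case. By Theorem~\ref{thm:eth}, its exponent has the right order under ETH.

\section{Conclusions}
For the CVaR of the belief return in a POMDP with a fixed number of states, the achievable speedup depends on how often the agent decides. With few decisions, long horizons and small risk levels cost only polylogarithmic factors. With a decision at every step, no deterministic method avoids a polynomial cost in the horizon on all instances, even if it only has to improve slightly on the risk neutral bounds.

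These results have limits. The constant in the exponent of Theorem~\ref{thm:main} is large, so it is not a practical planner, and it does not cover continuous spaces. For randomized algorithms, Theorem~\ref{thm:exp} shows only that time polynomial in $|M|$ and $\ln T$ would imply $\mathrm{EXP}=\mathrm{BPP}$. Finally, our lower bounds need an objective that can penalize information. We do not know whether unrestricted planning with a fixed number of states takes time polylogarithmic in $T$ for the expected cost, or for the CVaR of the realized state costs.

\appendix
\section{Appendix}

\subsection{Proofs of section \ref{sec:avoid}}\label{app:avoid}
\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
Let $\nu_t$ be the posterior probability of $\theta=1$. The belief cost is $\nu_t$ during a rest and $1$ otherwise.

\textbf{Part 1.} Every state costs at least $\theta$, so $V^*(1)\ge\alpha$. Under the given policy, let $f$ be the fraction of the first $T$ steps spent in rounds. Each step ends a rest with probability at most $1/D$, so on average at most $1+T/D$ rounds start. Hence
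\[
\E f\le\tau(1/T+1/D)\le2/\kappa,
\]
and $\E R\le\alpha+2/\kappa\le\alpha+\delta$. If $\mu_t^0=\mu_t^1$ always, then $\nu_t=\alpha$ and $R\le\alpha+f$. By \eqref{eq:facts}, $\CVaR_\alpha(R)\le\alpha+2/(\kappa\alpha)\le\alpha+\delta$.

\textbf{Part 2.} Fix a policy and extend it arbitrarily past time $T$. Let $U_t$ be the number of $g$-leaks before step $t$. Put $u=\kappa\lceil g^{-2}\rceil$, so that $T=\kappa uD$. Bayes' rule gives
\[
\E\Bigl[\sqrt{\nu_{t+1}(1-\nu_{t+1})}\Bigm|\text{history},a_t\Bigr]
=\sqrt{\nu_t(1-\nu_t)}\sum_z\sqrt{\mu_t^0(z)\mu_t^1(z)}.
\]
By Cauchy--Schwarz, the sum is at most $(1-\frac14\|\mu_t^0-\mu_t^1\|_1^2)^{1/2}$. It is thus at most $1$ at every step and at most $e^{-g^2/2}$ at a $g$-leak. So $e^{g^2U_t/2}\sqrt{\nu_t(1-\nu_t)}$ is a supermartingale, and
\begin{equation}\label{eq:learn}
\E\bigl[\nu_t(1-\nu_t)1_{U_t\ge u}\bigr]\le e^{-g^2u/2}\le e^{-\kappa/2}\le2/\kappa .
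\end{equation}

Call a round \emph{early} if it starts with $U_t<u$, and \emph{clean} if it succeeds without a $g$-leak. A round that is not clean either increases $U_t$ or is the last round. Hence at most $u$ early rounds are not clean. Each early round fails to be clean with conditional probability at least $1/2$, so the expected number of early rounds is at most $2u$. Every step of rest with $U_t<u$ belongs to a rest that follows an early round, and a rest has mean length $D$. Therefore
\begin{equation}\label{eq:rest}
\sum_{t<T}\Pr(\text{rest at }t,\ U_t<u)\le2uD=2T/\kappa .
\end{equation}
Since $\E[\theta|\text{history}]=\nu_t$, \eqref{eq:learn} and \eqref{eq:rest} give
\[
\E[\theta(1-R)]=\frac1T\sum_{t<T}\E\bigl[\nu_t(1-\nu_t)1_{\text{rest at }t}\bigr]\le\frac4\kappa .
\]
By \eqref{eq:facts}, $\CVaR_\alpha(R)\ge\E[R|\theta=1]\ge1-4/(\kappa\alpha)\ge1-\delta$.
\end{proof}

\subsection{Proofs of section \ref{sec:fixed}}\label{app:exp}
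We use the following published result.

\begin{theorem}[\citealp{gkr}]\label{thm:gkr}
Every language in $\mathrm P$ has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Membership in EXP follows from Theorem~\ref{thm:main} with $N=T$ and $\epsilon=(1-\alpha-2\delta)/3$.

\textbf{The language.} Fix an EXP-hard language $\mathcal L$ that is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. For instance, take the disjoint union of a padded EXP-complete language and a language given by the time hierarchy theorem \citep{hs}.

Padding the inputs of $\mathcal L$ to length $2^{O(n)}$ gives a language in $\mathrm P$, to which we apply Theorem~\ref{thm:gkr}. The padded input tape can be simulated from the original input and a head counter of $O(n)$ bits. After adding a clock and merging tapes, we get a one-tape verifier with the following properties on an input $\mathbf x$ of length $n$.
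\begin{itemize}
\item It uses $s=O(n)$ cells and always halts within $2^{O(n)}$ moves.
\item Each move is determined by a pair $e$, consisting of a bit sent by the prover and a fair public coin tossed after it. Bits that are not needed are ignored.
\item If $\mathbf x\in\mathcal L$, some prover makes it accept with probability $1$. Otherwise every prover makes it accept with probability at most $1/2$.
\end{itemize}
A configuration is a word in $\Sigma^s$, where the fixed alphabet $\Sigma$ also records the head and its control state. Let $C_{\mathbf x}$ be the initial configuration. Symbol $j$ of the next configuration depends only on $e$ and on the symbols $j-1,j,j+1$. Extend this local rule arbitrarily to malformed windows. It then defines a length-preserving map $\nxt_e$ on all of $\Sigma^*$.

\textbf{Words as probabilities.} Give the symbols distinct digits $d(\cdot)\in\{2,4,\dots,2|\Sigma|\}$, and let
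\[
B=2|\Sigma|+2,\qquad\val(C)=\sum_{j\le|C|}d(C_j)B^{-j}.
\]
Suppose that $C\ne C'$ and $|C'|=s$. Padded with zeros, their digit sequences first differ at some $j\le s+1$, and there they differ by at least $2$. The later digits of either word contribute a number in $[0,B^{-j}]$. Hence
\begin{equation}\label{eq:sep}
|\val(C)-\val(C')|\ge g\triangleq B^{-s-1}.
\end{equation}
A \emph{sampler} has the states $0$, $1$ and ``undecided'', and starts undecided. When an undecided sampler reads a symbol with digit $d$, it moves to $1$ with probability $d/B$, stays undecided with probability $1/B$, and moves to $0$ otherwise. The states $0$ and $1$ are absorbing. At the end of the word, undecided counts as $0$. On the word $C$, the output is Bernoulli with mean $\val(C)$.

\textbf{The POMDP.} We describe the rounds of a test POMDP. The first step of a round draws a hidden bit $\xi_0$ with mean $\val(C_{\mathbf x})$. The round then repeats the following block.
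\begin{enumerate}
\item The agent plays a bit, and a fair coin is tossed. The pair $e$ is stored and shown.
\item The agent types a word $C\in\Sigma^*$, one symbol per step, and then plays an end action. Two fresh, independent, hidden samplers read $C$ and $\nxt_e(C)$. The second works one symbol behind and reads its last symbol at the end action. Call their outputs $\xi_1$ and $\xi'$.
\item In one further step, whatever the action, the bit $\xi_\theta$ is shown and $\xi_0$ is replaced by $\xi'$.
\item If $C$ contains the accepting control state, the round succeeds. Otherwise, if it contains the rejecting state, the process enters an absorbing trap. Otherwise a new block starts.
\end{enumerate}
An action of the wrong type in steps 1 and 2 also leads to the trap. A trapped round lasts forever.

The visible part of the state consists of the phase, the pair $e$, the last two typed symbols, two flags for the halting states, and the shown bit. The observation is this visible part. The hidden part consists of $\theta$, $\xi_0$ and the two samplers. Thus $X,A,Z,O,c$ are fixed and $b_0$ depends only on $\alpha$. The input affects the model only through the numbers $\val(C_{\mathbf x})$ and $1/D$.

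\textbf{Leaks.} The word \emph{due} in the first block of a round is $C_{\mathbf x}$. The word due after a block with pair $e$ and typed word $C$ is $\nxt_e(C)$. Just before step 3, the current bits $\xi_0$ and $\xi_1$ have not affected any observation. So, given the history, the shown bit has mean $\val(\text{word due})$ if $\theta=0$, and mean $\val(\text{word typed})$ if $\theta=1$. At all other steps the law of the observation depends only on the visible state and the action, so $\mu_t^0=\mu_t^1$.

\textbf{The two cases.} Let $\tau=2^{O(n)}$ bound the length of a round in which the agent always types the word due. Choose $D$ and $T$ as in Lemma~\ref{lem:avoid}. For every $\mathbf x$, the agent can succeed at once by typing an accepting symbol. Hence $\alpha\le V^*(1)\le\alpha+\delta$.

Suppose $\mathbf x\in\mathcal L$. The agent plays the bits of the honest prover and types the words due. Every round succeeds within $\tau$ steps and $\mu_t^0=\mu_t^1$ throughout. So $V^*(\alpha)\le\alpha+\delta$.

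Suppose $\mathbf x\notin\mathcal L$, and consider a round that succeeds without a $g$-leak. By \eqref{eq:sep} and induction on the blocks, each typed word is the word due and has length $s$. The typed words therefore form an accepting run of the verifier. Now fix a policy and a history at the start of a round. A randomized prover can simulate the agent and the hidden part of the POMDP, using the verifier's coins in step 1 and forwarding the agent's bits. By soundness, the round succeeds without a $g$-leak with probability at most $1/2$. So $V^*(\alpha)\ge1-\delta$.

\textbf{Size.} For fixed $\alpha$ and $\delta$, the reduction takes polynomial time, $|M|=O(n)$, and $T=O(2^{Kn})$ for a constant $K$ that depends only on $\mathcal L$. This proves EXP-hardness. Put $\gamma=1/(2K)$. An algorithm with time $T^\gamma|M|^{O(1)}$ would decide $\mathcal L$ in time $2^{n/2}n^{O(1)}$, contrary to the choice of $\mathcal L$.
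\end{proof}

\subsection{Proofs of section \ref{sec:eth}}\label{app:eth}
\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Under ETH there is $\gamma_0>0$ such that Exact Cover with at most $n$ elements and $n$ nonempty sets has no $O(2^{\gamma_0n})$ time algorithm. This follows from the sparsification lemma \citep{ipz} and the linear-size reduction from 3-SAT to one-in-three satisfiability \citep{schaefer}, with literals as sets and constraints as elements.

\textbf{Packing the constraints.} Let $k=\lfloor(S-12)/8\rfloor\ge1$, so that $8k+12\le S\le27k$. Split the elements into $k$ groups of sizes $m_i\le\lceil n/k\rceil$. Give the elements of group $i$ the weights $1,2,\dots,2^{m_i-1}$. For set $j$, let $v_{ij}$ be the total weight of its elements in group $i$, and let $v_{0j}$ be its size. Define the targets
\[
s_i=2^{m_i}-1\quad(1\le i\le k),\qquad s_0=\sum_{i=1}^k m_i .
\]
For a finite sequence of sets, let $t_i$ be the sum of their $v_{ij}$. Writing $2^{m_i}-1$ as a sum of powers of two takes at least $m_i$ terms, with equality only for the binary expansion. Hence $t_i=s_i$ for all $0\le i\le k$ if and only if the sequence is an exact cover.

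\textbf{The POMDP.} Let $W=\max\{n,2^{\lceil n/k\rceil}\}$ and $\lambda=1-1/W$. The first step of a round draws a hidden uniform index $i\in\{0,\dots,k\}$ and sets a hidden flag to $1$. There is one action for each set. Action $j$ leaves the flag unchanged with probability $\lambda^{v_{ij}}$, sets it to $0$ otherwise, and shows nothing. A further action, ``submit'', shows $i$ and one bit, after which the round succeeds. If $\theta=1$ this bit is the flag. If $\theta=0$ it is a fresh Bernoulli variable with mean $\lambda^{s_i}$.

For each value of $\theta$ we need a start state, a rest state, $2(k+1)$ working states and $2(k+1)$ showing states. This makes $8k+12$ states, and we add unreachable ones to get $S$.

\textbf{The two cases.} Only the submit step can have $\mu_t^0\ne\mu_t^1$. At that step,
\[
\tfrac12\|\mu_t^0-\mu_t^1\|_1=\frac1{k+1}\sum_{i=0}^k|\lambda^{t_i}-\lambda^{s_i}|.
\]
This is zero for an exact cover. If $t_i\ne s_i$, then $|\lambda^{t_i}-\lambda^{s_i}|\ge\lambda^{s_i}(1-\lambda)\ge1/(4W)$, because $s_i\le W$. So, if there is no exact cover, every successful round contains a $g$-leak with $g=1/(4W(k+1))$. The agent can always submit at once. Lemma~\ref{lem:avoid} with $\tau=n+3$ therefore gives an instance of $\Gap(\alpha,\delta)$ whose answer decides the cover problem.

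For fixed $S,\alpha,\delta$, the time of the reduction and $|M|+T$ are at most $n^{O(1)}2^{2n/k}$. An $O((|M|+T)^{\gamma'S})$ time algorithm would thus solve Exact Cover in time $n^{O(1)}(2^{2n/k}+2^{54\gamma'n})$. This is impossible if $\gamma'\le\gamma_0/55$ and $k>2/\gamma_0$.

Only finitely many values of $S$ remain. For each of them, the same reduction with one group shows that the answer must be read from the model, as follows. Take no sets, a single target probability equal to $1$ in one instance and to $1/2$ in another, and the same $D$ and $T$. In the second instance add any number $n'$ of copies of the submit action. Replacing any one copy by the submit action of the first instance changes the answer. A deterministic algorithm must therefore read $\Omega(n')=\Omega(|M|+T)$ input symbols. Decreasing $\gamma'$ until $\gamma'S<1$ for all the remaining $S$ completes the proof.
\end{proof}

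\subsection{Proofs of section \ref{sec:estimator}}\label{app:sample}
\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $c_t=c(b_t,a_t)$, let $\chi_t$ indicate a checkpoint, and let $\bar c$ be the average of $c_t$ over the first $m$ checkpoints. If $p=1$, then $\bar c=R$.

Otherwise $m=n$. The value $c_t$ is fixed before $\chi_t$ is drawn, and $e^x\le1+x+x^2$ for $|x|\le1$. So for $|\lambda|\le1$, the conditional mean of $e^{\lambda(\chi_t-p)c_t}$ is at most $e^{p\lambda^2}$. Markov's inequality with $\lambda=\pm\zeta/2$ gives
\[
\Pr\Bigl(\Bigl|\sum_{t<T}\chi_tc_t-mR\Bigr|>\zeta m\Bigr)\le2e^{-\zeta^2n/4}.
\]
The same argument with $c_t$ replaced by $1$ bounds $|\sum_{t<T}\chi_t-m|$. The sums $m\bar c$ and $\sum_{t<T}\chi_tc_t$ differ in exactly $|\sum_{t<T}\chi_t-m|$ terms, each in $[0,1]$. Hence $\Pr(|\bar c-R|>2\zeta)\le4e^{-\zeta^2n/4}$.

In both cases, the Azuma--Hoeffding inequality for the $mn$ readings gives $\Pr(|Y-\bar c|>\zeta)\le2e^{-2\zeta^2mn}$. Thus $|Y-R|\le3\zeta+1_{\mathcal E}$ for an event with $\Pr(\mathcal E)\le6e^{-\zeta^2n/4}\le\alpha\zeta$. Since $\CVaR_\alpha(1_{\mathcal E})\le\zeta$, monotonicity and subadditivity finish the proof.
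\end{proof}

\subsection{Proofs of section \ref{sec:transition}}\label{app:run}
Let $\omega$ range over the finite sequences of observations and nodes that form a run from $q$, and let $q(\omega)$ be the final node. Let $M_\omega$ be the product of the matrices $M_{a,z}$ along $\omega$, multiplied by the probabilities of the controller moves and of the checkpoint outcomes. A run ends almost surely, so $\sum_\omega M_\omega$ is a stochastic matrix. For bounded functions $g_{q'}$,
\begin{equation}\label{eq:paths}
\E_{(b',q')\sim P_{\rm run}(\cdot|b,q)}\,g_{q'}(b')=\sum_\omega\tilde g_{q(\omega)}(bM_\omega).
\end{equation}

Call $f:\Delta\to\mathbb R$ \emph{$B$-regular} if it is $B$-Lipschitz for $\|\cdot\|_1$, and $f\circ\beta$ has a holomorphic extension of modulus at most $B$ to the strip
\[
\Omega=\{y\in\mathbb C^S:|\mathrm{Im}\,y_x|<\pi/4\text{ for all }x\}.
\]

\begin{lemma}\label{lem:sector}
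Let $M_\omega$ be countably many nonnegative matrices whose sum has row sums at most $1$. Let $g_\omega\in\mathcal P_\ell$ with $\|g_\omega\|\le B$. Then $f(b)=\sum_\omega\tilde g_\omega(bM_\omega)$ is $Be^{S\ell^3}$-regular.
\end{lemma}
\begin{proof}
\textbf{Lipschitz bound.} On $\Delta$, each $g_\omega$ is bounded by $B$ and is $B\ell^2e^\ell$-Lipschitz. So $\tilde g_\omega$ is $B(1+2\ell^2e^\ell)$-Lipschitz on the nonnegative orthant. The same constant serves for $f$, because $\sum_\omega\|(b-b')M_\omega\|_1\le\|b-b'\|_1$.

\textbf{Extension.} Discard the zero matrices. For $y\in\Omega$, the coordinates of $u=e^y$ lie in the convex sector $|\arg|<\pi/4$. Each coordinate of $v=uM_\omega$ then lies in this sector or is zero. The sum $\mass v$ lies in the sector too, and $|\mass v|\ge\|v\|_1/\sqrt2$. Hence $v_x/\mass v$ has nonnegative real part and modulus at most $\sqrt2$.

It follows that $\ln(v_x/\mass v+e^{-\ell})$ is holomorphic in $y$, with modulus at most $\ell+\pi/2\le2\ell$. Thus $|g_\omega(v/\mass v)|\le B2^{S\ell^3}$. In $f\circ\beta$, this term has the weight $\mass{uM_\omega}/\mass u$. The modulus of the weight is at most $\sqrt2$ times the sum of the entries of $M_\omega$, so the series converges uniformly. Finally,
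\[
\sum_\omega\frac{|\mass{uM_\omega}|}{|\mass u|}\le\frac{\|u\|_1}{|\mass u|}\le\sqrt2,
\]
so the sum has modulus at most $\sqrt2B2^{S\ell^3}\le Be^{S\ell^3}$.
\end{proof}

Let $\mathcal N_\ell\subset\Delta$ be the image under $\beta$ of the product grid in $[-\ell,\ell]^S$ with $\ell^3+1$ Chebyshev points on each axis.

\begin{lemma}\label{lem:interp}
If $f$ is $B$-regular and $\ell\ge10S$, then there is $g\in\mathcal P_\ell$ with
\[
\sup_\Delta|f-g|\le3SBe^{-\ell},\qquad
\sup_\Delta|g|\le(2\ell^3)^S\max_{\mathcal N_\ell}|f|,\qquad
\|g\|\le Be^{2S\ell^3}.
\]
\end{lemma}
\begin{proof}
We use two facts about interpolation of degree $d$ in Chebyshev points \citep[Theorems 8.2 and 15.2]{trefethen}. Its operator norm is at most $1+\frac2\pi\ln(d+1)\le2d$. For a function that is holomorphic and bounded by $B$ inside the Bernstein ellipse with parameter $\rho>1$, its error is at most $4B\rho^{-d}/(\rho-1)$.

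Take $d=\ell^3$ and $\rho=1+1/(2\ell)$, so that $\ln\rho\ge1/(3\ell)$. Scaled to $[-\ell,\ell]$, the ellipse has half-height at most $1/2<\pi/4$. Let $\Phi$ be the product interpolant of $f\circ\beta$. Interpolating one coordinate at a time bounds its error on the cube by
\[
S(2\ell^3)^{S-1}\cdot8B\ell e^{-\ell^2/3}\le SBe^{4S\ln\ell-\ell^2/3}\le SBe^{-\ell}.
\]
Put $g=\Phi\circ y_\ell$. The belief $\beta(y_\ell(b))$ has coordinates $(b_x+e^{-\ell})/(1+Se^{-\ell})$, so
\begin{equation}\label{eq:floor}
\|b-\beta(y_\ell(b))\|_1\le2Se^{-\ell}.
\end{equation}
With the Lipschitz property, this gives the first bound. The operator norm gives the second.

For the third, $|\Phi|\le(2d)^SB$ on the cube, so each of its $(d+1)^S$ Chebyshev coefficients has modulus at most $(4d)^SB$. The monomial coefficients of a Chebyshev polynomial of degree at most $d$ have absolute sum at most $3^d$. Hence $\|g\|\le(4d(d+1)3^d)^SB\le Be^{2Sd}$.
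\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
Let $f_q(b)$ be the expectation to be computed. Put $p_q=p$ for $q\in Q_o$ and $p_q=1$ for $q\in Q_d$. For a family $\psi=(\psi_q)_{q\in Q_o}$ of bounded functions, define
\[
(\mathcal T\psi)_q(b)=\sum_{z,q'}\sigma(q'|q,z)\bigl[p_{q'}\tilde g_{q'}+(1-p_{q'})\tilde\psi_{q'}\bigr](bM_{a_q,z}).
\]
Then $\mathcal Tf=f$, and $\mathcal T$ is a $(1-p)$-contraction in the supremum norm. Therefore
\begin{equation}\label{eq:residual}
\sup|\psi-f|\le\sup|\psi-\mathcal T\psi|/p .
\end{equation}

\textbf{A good polynomial exists.} By \eqref{eq:paths} and Lemma~\ref{lem:sector}, each $f_q$ is $e^{r/12}$-regular. Lemma~\ref{lem:interp} gives $f^\circ_q\in\mathcal P_r$ with $\|f^\circ_q\|\le e^{3Sr^3}$ and $\sup|f^\circ-f|\le e^{-r/2}$. Hence $\sup|f^\circ-\mathcal Tf^\circ|\le2e^{-r/2}$.

\textbf{A linear program finds one.} We look for $\hat f_q\in\mathcal P_r$ such that, for all $q\in Q_o$,
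\[
\|\hat f_q\|\le e^{3Sr^3},\qquad|\hat f_q(b)-(\mathcal T\hat f)_q(b)|\le3e^{-r/2}\quad\text{for all }b\in\mathcal N_{r^4}.
\]
This is a linear program in the coefficients, with $|Q|r^{O(S)}$ variables and constraints. Its data are weighted sums of values of homogeneous extensions of monomials. These extensions are $e^{Sr^3}$-Lipschitz, so each datum can be computed to $(Ir)^{O(1)}$ bits in time $(Ir)^{O(1)}$.

By the norm constraint, this precision suffices to change every residual by at most $e^{-r/2}/2$. We replace each of the two right-hand sides by a rational between it and $7/6$ times it. The rounded program is feasible, since $f^\circ$ satisfies it, and it is solved in time $I^{O(1)}r^{O(S)}$. Its solution has $\|\hat f_q\|\le\frac76e^{3Sr^3}$, and its true residual on $\mathcal N_{r^4}$ is at most $4e^{-r/2}$.

\textbf{The residual is small everywhere.} Apply Lemma~\ref{lem:sector} to $\hat f_q$ itself and to the two parts of $(\mathcal T\hat f)_q$. This shows that $\hat f_q-(\mathcal T\hat f)_q$ is $3e^{4Sr^3}$-regular. The first two bounds of Lemma~\ref{lem:interp}, with parameter $r^4$, give
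\[
\sup|\hat f-\mathcal T\hat f|\le4(2r^{12})^Se^{-r/2}+9Se^{4Sr^3-r^4}\le e^{-r/4},
\]
where the last step uses $r\ge12000S^4$. By \eqref{eq:residual}, $\sup|\hat f-f|\le e^{L-r/4}\le e^{-L}$.
\end{proof}

\subsection{Proofs of section \ref{sec:guarantees}}\label{app:main}
\begin{lemma}\label{lem:stable}
Every function $f$ among the $F_{q,j,k}$ and $G_{q,j,k}$ takes values in $[0,1]$ and is $\Gamma$-Lipschitz for $\|\cdot\|_1$. If $e^{-s}b\le b'\le e^sb$ coordinatewise, then $f(b')\le e^{\Gamma s}f(b)$.
\end{lemma}
\begin{proof}
The range is clear. Say that $f$ \emph{has constant $K$} if $\tilde f$ has the other two properties on the nonnegative orthant, with $K$ in place of $\Gamma$. The terminal functions have constant $1$. Minima and fixed convex combinations preserve the constant. So does a run, by \eqref{eq:paths}, because nonnegative matrices preserve coordinatewise inequalities and $\sum_\omega\|(u-u')M_\omega\|_1\le\|u-u'\|_1$.

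The binomial step in \eqref{eq:dp} consists of $n$ single readings. Each forms $\tilde f=c\tilde f_1+(1-c)\tilde f_0$, where $c(u)=\sum_xu_xc(x,a)/\mass u$. If $e^{-s}u\le u'\le e^su$, then both $c$ and $1-c$ change by a factor of at most $e^{2s}$. Moreover $|\tilde f_1(u)-\tilde f_0(u)|\le\mass u$, and
\[
\mass u\,|c(u)-c(u')|=\Bigl|\sum_x(u_x-u'_x)\bigl(c(x,a)-c(u')\bigr)\Bigr|\le\|u-u'\|_1 .
\]
So one reading increases the constant by at most $2$. There are at most $mn$ readings, which gives $\Gamma=2mn+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v,v'\ge0$, define the metric
\[
d(v,v')=\Bigl|\ln\frac{v+\alpha}{v'+\alpha}\Bigr|.
\]
If two families of numbers are termwise within distance $s$, so are their minima, and so are their averages with common weights. Multiplying a number by a factor in $[e^{-s},e^s]$ moves it by at most $s$ in this metric. So does changing it by at most $\alpha s$.

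\textbf{One run.} Let $f$ be as in Lemma~\ref{lem:stable}, let $b'\in\Delta$, and put $b^\circ=\beta(y_\ell(b'))$. By \eqref{eq:floor} and \eqref{eq:param},
\[
|f(b')-f(b^\circ)|\le2S\Gamma e^{-\ell}\le\alpha\eta/4 .
\]
Draw $i$ with probability $\phi_i(b')$. Its coordinates are binomial, so Hoeffding's inequality gives
\[
\Pr\bigl(\|y^i-y_\ell(b')\|_\infty>h\bigr)\le2Se^{-\ell h^2/2}\le\alpha\eta/4 .
\]
Outside this event, $b^i$ is coordinatewise within a factor $e^{3h}$ of $b^\circ$. Then $f(b^i)$ is within a factor $e^{3\Gamma h}=e^{\eta/4}$ of $f(b^\circ)$. These three estimates give $d(\sum_i\phi_i(b')f(b^i),f(b'))\le3\eta/4$. Averaging over the run and using \eqref{eq:ps}, we get for $j<m$
\[
d\Bigl(\sum_{i,q'}P_s(b^i,q'|b,q)F_{q',j,k}(b^i),\ G_{q,j,k}(b)\Bigr)\le\eta .
\]

\textbf{The value.} The recursion contains at most $H$ runs, and its other operations do not increase distances. By induction, $d(\hat F,F)\le H\eta$ and $d(\hat G,G)\le H\eta$ for all indices, beliefs and thresholds. We have $1+w+v/\alpha=w+(v+\alpha)/\alpha$ with $w\ge0$. So \eqref{eq:vy} gives
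\[
\Bigl|\ln\frac{1+\hat V}{1+V_Y}\Bigr|\le H\eta\le\zeta .
\]
Since $V_Y\le1$, it follows that $|\hat V-V_Y|\le3\zeta$. Lemma~\ref{lem:sample} gives $|V_Y-V^{\mathcal C}(\alpha)|\le4\zeta$, so $|\hat V-V^{\mathcal C}(\alpha)|\le\epsilon$.

\textbf{The policy.} Fix the threshold $w$ used by $\hat\pi$. At each decision, the true value of the chosen menu item is within distance $2H\eta$ of the best one. By induction along \eqref{eq:dp}, the value of $\E(Y-w)^+$ under $\hat\pi$ is within distance $2NH\eta\le2\zeta$ of $F_{q_0,0,0}(b_0)$. It is therefore within $3\zeta$ of $\hat F_{q_0,0,0}(b_0)$. By \eqref{eq:cvar}, under $\hat\pi$,
\[
1+\CVaR_\alpha(Y)\le e^{3\zeta}(1+\hat V)\le e^{4\zeta}(1+V_Y)\le1+V_Y+9\zeta .
\]
Two applications of Lemma~\ref{lem:sample} give $V^{\hat\pi}(\alpha)\le V^{\mathcal C}(\alpha)+17\zeta\le V^{\mathcal C}(\alpha)+\epsilon$.

\textbf{Running time.} For each pair $(i,\bar q)$, apply Theorem~\ref{thm:run} to $g_q=\phi_i1_{q=\bar q}$, with
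\[
L=S\ell^3+\bigl\lceil\ln\bigl(32T|Q|(\ell^3+1)^S/(\alpha\eta)\bigr)\bigr\rceil .
\]
To obtain $P_s(\cdot|b,q)$, evaluate the resulting polynomials at $b$ to accuracy $e^{-L}$, replace negative entries by zero, and normalize. Before normalization the total error is at most $\alpha\eta/16$. Normalization at most doubles it, so \eqref{eq:ps} holds.

For each of the $mn+1$ thresholds, the simplified recursion is a finite acyclic MDP with rational data. Its only beliefs are the $b^i$ and the one at which it is queried, and backward induction solves it in time polynomial in its size. The numbers $n$ and $\ell$ are polynomial in $S$, $N$, $1/\epsilon$ and $\ln(3/\alpha)$. The number $L$ is polynomial in these and in $\ln T$ and $\ln|Q|$. Finally, $(\ln|Q|)^S\le S!\,|Q|$. This gives the stated bound.
\end{proof}

\end{document}
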